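\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\one}{\boldsymbol{1}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{On the predictive calibration of priors for the Rician distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Posterior predictive quantiles of the Rician distribution provide signal thresholds with a nominal outage probability $\gamma$. We determine how well a prior can make the actual outage match $\gamma$ when both parameters are unknown and the sample size $n\ge2$ is fixed. Under the Jeffreys prior the actual outage has order $\gamma^{1-1/n}$ at every parameter value. No prior reduces the discrepancy to a bounded factor. For every prior with a proper posterior and every small $\varepsilon$, there are a level in $[\varepsilon,1/2]$ and a parameter value at which the actual outage is too large or too small by a factor of at least
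\[
c\,\{\log(1/\varepsilon)\}^{1/2}\,\{\log\log(1/\varepsilon)\}^{-(n-1)/4},
\]
where $c>0$ depends on $n$ and the prior. For scale-invariant priors $c$ depends only on $n$, and an explicit such prior, tuned to $\varepsilon$, attains this order. In contrast, a closed-form non-Bayesian threshold has outage between $c_n\gamma$ and $\gamma$ for all parameter values and all $\gamma\le1/2$.
\end{abstract}

\noindent\textbf{Keywords:} Jeffreys prior; objective prior; outage probability; predictive matching; Rician distribution.

\section{Introduction}

A Rician variable is the length $X$ of the vector
\[
(M_1,M_2)=(\eta+\alpha N_1,\ \alpha N_2),
\]
where $N_1,N_2$ are independent standard normal variables, $\eta\ge0$ is the signal amplitude and $\alpha>0$ is the noise level. The model goes back to Rice \cite{rice} and is standard for fading channels and magnitude images. Its density is
\begin{equation}\label{dens}
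f(x;\eta,\alpha)=\frac{x}{\alpha^2}\exp\left(-\frac{x^2+\eta^2}{2\alpha^2}\right)I_0\left(\frac{\eta x}{\alpha^2}\right),\qquad x>0,
\end{equation}
with $I_\nu$ the modified Bessel function. The shape depends on $\tau=\eta/\alpha$. It is Rayleigh at $\tau=0$ and becomes normal as $\tau\to\infty$.

Lauwers et al.\ \cite{lauwers} proposed a family of power priors for $(\eta,\alpha)$. Achire, Ramos and Ramos \cite{achire} gave conditions for posterior propriety and verified them for the Jeffreys prior when $n>2$. They recommended that prior on the strength of simulations, formed predictive intervals from it, and applied it to outage probabilities in wireless links. The outage levels required of such links can be as small as $10^{-9}$ \cite{angj}, so the relevant error is the ratio of the actual to the nominal outage. We ask how close to one this ratio is under the Jeffreys prior, and how far another prior could improve it.

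In group models the right Haar prior gives exactly calibrated predictive quantiles (Severini et al.\ \cite{severini}). This covers the Rayleigh and normal models separately, and such priors have been used for extreme quantiles by Jewson et al.\ \cite{jewson} and Johnston \cite{johnston}. For general regular models, Datta et al.\ \cite{datta} and Sweeting \cite{sweeting} study the $O(n^{-1})$ coverage error at a fixed level, and find that a prior removing it at all levels need not exist. Fraser \cite{fraser} gives related large-sample obstructions for posterior quantiles of a parameter. These expansions do not control the ratio as the level tends to zero. In the communications literature, Angjelichinoski et al.\ \cite{angj} obtain an exact threshold for Rayleigh fading and observe, from a tail approximation, that it is conservative under Rician fading. We know of no earlier bound on the ratio that applies to all priors for the Rician model.

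In this paper we prove such a bound for each fixed $n\ge2$. Let $U$ and $V$ be the largest factors by which the actual outage lies above and below the nominal one, over all parameter values and all levels in $[\varepsilon,1/2]$. With $\ell=\log(1/\varepsilon)$, every prior with a proper posterior satisfies
\[
UV\ge c\,\ell\,(\log\ell)^{-(n-1)/2}
\]
for small $\varepsilon$, where $c>0$ depends on $n$ and the prior. Among scale-invariant priors, which may be tuned to $\varepsilon$, the constant is uniform and the order is attained, including the power of $\log\ell$. A single fixed prior has $\max(U,V)=O(\sqrt\ell)$. The Jeffreys prior is far from this limit, with $U$ of order $\varepsilon^{-1/n}$. The obstruction is specific to posterior prediction, since we also construct a classical threshold with $U\le1$ and $V$ bounded.

Section 2 gives the classical threshold. Section 3 states the lower bound and a theorem on the outage under a class of scale-invariant priors. Section 4 applies them to the power prior and the Jeffreys prior and constructs the optimal priors. Section 5 evaluates the Jeffreys outage for a strong signal, and Section 6 concludes. The longer proofs are in the appendices.

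\section{Classical Approach}

Throughout, $n\ge2$ is fixed and $X_1,\dots,X_n,Y$ are independent with density (\ref{dens}), where $\bth=(\eta,\alpha)\in\mathcal A=[0,\infty)\times(0,\infty)$. A threshold $q(\bX)$ is computed from $\bX=(X_1,\dots,X_n)$. Its \emph{outage} is $\Pr_{\bth}\{Y\le q(\bX)\}$, with both $\bX$ and $Y$ random. This is the averaged reliability criterion of \cite{angj}.

We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Unless otherwise stated, constants depend only on $n$.

In the Rayleigh model, the exact threshold of level $\gamma$ is close to $(\gamma\sum x_i^2/n)^{1/2}$ for small $\gamma$. In the normal model it is Student's prediction limit. We give half of the level to each. Let $\bar x$, $\hat s$ and $x_{(1)}$ be the sample mean, standard deviation (with divisor $n-1$) and minimum. Let $T_k$ be the Student distribution function with $k$ degrees of freedom. Put $\nu_\gamma=\sqrt{1+1/n}\;T_{n-1}^{-1}(1-\gamma/2)$ and
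\begin{equation}\label{qstar}
q^*_\gamma(\bx)=\max\left\{\Big(\frac{\gamma}{2n}\sum_{i=1}^nx_i^2\Big)^{1/2},\ \min\big(x_{(1)},\ \bar x-\nu_\gamma\hat s\big)\right\}.
\end{equation}
This threshold is positive, scale equivariant and nondecreasing in $\gamma$.

\begin{theorem}\label{thclass}
There is $c_n>0$ such that, for all $\bth\in\mathcal A$ and $0<\gamma\le1/2$,
\[
c_n\gamma\le{\Pr}_{\bth}\{Y\le q^*_\gamma(\bX)\}\le\gamma .
\]
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\section{Bayesian Analysis}

A prior is any nonzero $\sigma$-finite Borel measure $\pi$ on $\mathcal A$. For $\bz\in(0,\infty)^m$ let
\[
d_m(\bz)=\int_{\mathcal A}\prod_{i=1}^mf(z_i;\bth)\,\pi(d\bth).
\]
We say that $\pi$ has a proper posterior if $d_n(\bx)<\infty$ for almost every $\bx$. The posterior predictive distribution function is then
\[
G(y|\bx)=\frac1{d_n(\bx)}\int_0^yd_{n+1}(\bx,y')\,dy' .
\]
It is also the posterior mean of the outage probability at the fixed threshold $y$. Since $G$ is continuous and strictly increasing in $y$, the outage of its $\gamma$-quantile is
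\[
P_\pi(\gamma;\bth)={\Pr}_{\bth}\{G(Y|\bX)\le\gamma\}.
\]

\begin{definition}
For $0<\varepsilon\le1/16$ put $\ell=\log(1/\varepsilon)$ and
\[
U_\pi(\varepsilon)=\sup_{\varepsilon\le\gamma\le1/2}\ \sup_{\bth\in\mathcal A}\frac{P_\pi(\gamma;\bth)}{\gamma},\qquad
V_\pi(\varepsilon)=\sup_{\varepsilon\le\gamma\le1/2}\ \sup_{\bth\in\mathcal A}\frac{\gamma}{P_\pi(\gamma;\bth)} .
\]
The \emph{calibration factor} of $\pi$ is $R_\pi(\varepsilon)=\max\{U_\pi(\varepsilon),V_\pi(\varepsilon)\}$.
\end{definition}

\begin{definition}
A prior is \emph{scale invariant} if it has the form $\Gamma(d\tau)\,d\alpha/\alpha$ in the coordinates $(\tau,\alpha)$. If $\Gamma$ has density $g$, this means $\pi(\eta,\alpha)=\alpha^{-2}g(\eta/\alpha)$.
\end{definition}

The following lower bound is our main result. It needs no smoothness of the prior, nor even a density.

\begin{theorem}\label{thlow}
Suppose that $\pi$ has a proper posterior.
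\begin{itemize}
\item[i)] There is $c=c(n,\pi)>0$ such that, for all $0<\varepsilon\le1/16$,
\begin{equation}\label{main}
U_\pi(\varepsilon)V_\pi(\varepsilon)\ge\frac{c\,\ell}{(\log\ell)^{(n-1)/2}},
\qquad\text{and hence}\qquad
R_\pi(\varepsilon)\ge\frac{\sqrt{c\,\ell}}{(\log\ell)^{(n-1)/4}} .
\end{equation}
\item[ii)] If $\pi$ is scale invariant, $c$ can be taken to depend only on $n$.
\item[iii)] If $\pi([\eta_1,\eta_2]\times(0,1])=\infty$ for some $0<\eta_1<\eta_2<\infty$, then $P_\pi(\gamma;\bth)/\gamma\to\infty$ as $\gamma\to0$, for every $\bth\in\mathcal A$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

The proof of (\ref{main}) uses only parameter values with $\tau^2\lesssim\log\log(1/\varepsilon)$. Item iii) covers the product priors $\pi(\eta)\alpha^k$ of \cite[Theorem 3.4]{achire} whenever $k\le-1$ and the posterior is proper. In particular it covers $1/\alpha$, which is exactly calibrated in the normal model.

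The next result gives the outage in terms of the tail of $g$.

\begin{theorem}\label{thtail}
Let $\pi(\eta,\alpha)=\alpha^{-2}g(\eta/\alpha)$, where $g\ge0$ is locally integrable on $[0,\infty)$ and
\[
g(\tau)\asymp\tau^{a-1}(\log\tau)^{-b}\quad\text{for all large }\tau .
\]
In each case below the posterior is proper. The bounds hold for all $\bth\in\mathcal A$ and $0<\gamma\le1/2$, with constants depending only on $n$ and $g$.
\begin{itemize}
\item[i)] If $a>0$ and $b=0$, then $P_\pi(\gamma;\bth)\asymp\gamma^{(n-1)/(n-1+a)}$.
\item[ii)] If $a=0$ and $0\le b<1$, then
$\gamma\log^{-b}(1/\gamma)\lesssim P_\pi(\gamma;\bth)\lesssim\gamma\log^{1-b}(1/\gamma)$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

Informally, the logarithm arises as follows. To be calibrated for strong signals, a prior must treat a tightly clustered sample as evidence of little noise. It then assigns a correspondingly small probability to a deep fade. But weak signals also produce clustered samples occasionally, and each dyadic range of the sample spread adds a multiple of $\gamma$ to their outage. The number of such ranges has order $\log(1/\gamma)$.

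\section{Objective Priors}

\subsection{Power prior}

The prior of Lauwers et al.\ \cite{lauwers} is $\pi(\eta,\alpha)=\eta^{a-1}\alpha^{-1-a}$. Its posterior is improper for $a\le0$ \cite[Proposition 4.1]{achire}, which excludes the Jeffreys rule prior $1/(\eta\alpha)$. Every remaining member of the family misses the nominal level by a power of $\gamma$.

\begin{proposition}
For the power prior with $a>0$, $P_\pi(\gamma;\bth)\asymp\gamma^{(n-1)/(n-1+a)}$ for all $\bth\in\mathcal A$ and $0<\gamma\le1/2$, with constants depending on $n$ and $a$.
\end{proposition}
\begin{proof}
Apply Theorem \ref{thtail} i) with $g(\tau)=\tau^{a-1}$.
\end{proof}

\subsection{Jeffreys prior}

Write $\rho=\tau^2$ and $A=I_1/I_0$. The Jeffreys prior \cite{achire,idier} is $\pi_J(\eta,\alpha)=\alpha^{-2}g_J(\eta/\alpha)$, where
\[
g_J(\tau)^2=(\rho+1)\Psi(\rho)-\rho,\qquad \Psi(\rho)=E\{X^2A(\tau X)^2\}-\rho,
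\]
and $X$ has density $f(\cdot\,;\tau,1)$.

\begin{proposition}\label{propJ}
We have $g_J\le1$ and $g_J(\tau)\to2^{-1/2}$ as $\tau\to\infty$. Consequently
\[
P_{\pi_J}(\gamma;\bth)\asymp\gamma^{1-1/n}\qquad\text{for all }\bth\in\mathcal A\text{ and }0<\gamma\le1/2 .
\]
\end{proposition}
\begin{proof}
Take $\alpha=1$. Given $X$, the angle of $(M_1,M_2)$ has the von Mises law with concentration $\tau X$. Hence $E(M_1|X)=XA(\tau X)$ and $\operatorname{Var}(M_1|X)=X^2A'(\tau X)$. Since $M_1$ has mean $\tau$ and variance $1$, it follows that $\Psi\le1$ and
\[
\rho\{1-\Psi(\rho)\}=E\{(\tau X)^2A'(\tau X)\}.
\]
We have $A'=1-A/z-A^2$ and $A(z)=1-\frac1{2z}-\frac1{8z^2}+O(z^{-3})$ as $z\to\infty$ \cite[Chapter 9]{as}. Thus $z^2A'(z)$ is bounded and tends to $1/2$. As $\tau X\to\infty$ in probability, $\rho(1-\Psi)\to1/2$. Therefore $g_J^2=\Psi-\rho(1-\Psi)$ is at most $1$ and tends to $1/2$. Now apply Theorem \ref{thtail} i) with $a=1$.
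\end{proof}

In the normal model, the exponent $1-1/n$ reflects the familiar fact that the prior $\alpha^{-2}$ gives a Student predictive law with one degree of freedom too many. The proposition shows that the same exponent holds at every Rician parameter value, including the Rayleigh case.

\subsection{Optimal priors}

Theorem \ref{thtail} ii) with $b=1/2$ shows that the fixed prior
\[
\pi(\eta,\alpha)=\frac1{\alpha(\alpha+\eta)\sqrt{\log(e+\eta/\alpha)}}
\]
has $R_\pi(\varepsilon)\lesssim\sqrt\ell$ for all $\varepsilon\le1/16$. So the power of $\ell$ in (\ref{main}) cannot be increased.

To attain the power of $\log\ell$ as well, we return to the Jeffreys rule prior. We keep it only on $\eta>\alpha$ and give it a small weight $\kappa\in(0,1]$:
\begin{equation}\label{pik}
\pi_\kappa(\eta,\alpha)=
\begin{cases}1/\alpha^{2},&\eta\le\alpha,\\ \kappa/(\eta\alpha),&\eta>\alpha.\end{cases}
\end{equation}

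\begin{proposition}\label{propk}
The prior $\pi_\kappa$ is scale invariant and has a proper posterior. For all $0<\kappa\le1$, $\bth\in\mathcal A$ and $0<\gamma\le1/2$,
\[
\kappa\,\{\log(e/\kappa)\}^{(n-1)/2}\lesssim\frac{P_{\pi_\kappa}(\gamma;\bth)}{\gamma}\lesssim1+\kappa\log(1/\gamma).
\]
\end{proposition}
\begin{proof}
See Appendix D.
\end{proof}

\begin{theorem}\label{thopt}
For $0<\varepsilon\le1/16$, with infima over the scale-invariant priors that have a proper posterior,
\[
\inf_\pi U_\pi(\varepsilon)V_\pi(\varepsilon)\asymp\frac{\ell}{(\log\ell)^{(n-1)/2}},\qquad
\inf_\pi R_\pi(\varepsilon)\asymp\frac{\sqrt\ell}{(\log\ell)^{(n-1)/4}} .
\]
Both orders are attained by $\pi_\kappa$ with $\kappa=\ell^{-1/2}(\log\ell)^{-(n-1)/4}$. The first is also attained with $\kappa=1/\ell$, for which $U_{\pi_\kappa}(\varepsilon)\lesssim1$.
\end{theorem}
\begin{proof}
The lower bounds are Theorem \ref{thlow} ii). For both choices of $\kappa$ we have $\kappa\le1$, $\kappa\ell\gtrsim1$ and $\log(e/\kappa)\ge\frac12\log\ell$. Proposition \ref{propk} therefore gives $U_{\pi_\kappa}(\varepsilon)\lesssim\kappa\ell$ and $V_{\pi_\kappa}(\varepsilon)\lesssim\kappa^{-1}(\log\ell)^{-(n-1)/2}$.
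\end{proof}

\section{Application}

For a link with a strong line-of-sight component, the outage of the Jeffreys threshold has an explicit limit.

\begin{proposition}
For $0<\gamma<1$, as $\eta/\alpha\to\infty$,
\[
P_{\pi_J}(\gamma;\bth)\longrightarrow T_{n-1}\left(\sqrt{\frac{n-1}{n}}\;T_n^{-1}(\gamma)\right).
\]
\end{proposition}
\begin{proof}
By scale invariance take $\bth=(\tau,1)$. By (\ref{form}) in Appendix A, $f(\tau+\zeta;\tau+\mu,\alpha)$ tends to the $N(\mu,\alpha^2)$ density at $\zeta$. Let $\bzeta\in\mathbb R^m$ be nonconstant and $\one=(1,\dots,1)$. The bound (\ref{gauss}), Proposition \ref{propJ} and dominated convergence give
\[
d_m(\tau\one+\bzeta)\to\frac1{\sqrt2}\int_0^\infty\!\!\int_{\mathbb R}\frac{e^{-|\bzeta-\mu\one|^2/(2\alpha^2)}}{(2\pi)^{m/2}\alpha^{m+2}}\,d\mu\,d\alpha=C_m|\bzeta-\bar\zeta\one|^{-m}.
\]
Apply this with $m=n$ and $m=n+1$. By Scheff\'e's lemma, for nonconstant $\bzeta\in\mathbb R^n$ with standard deviation $\hat s$,
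\[
G(\tau+\zeta_0|\tau\one+\bzeta)\to T_n\Big(\sqrt{\tfrac n{n-1}}\,W\Big),\qquad W=\frac{\zeta_0-\bar\zeta}{\hat s\sqrt{1+1/n}} .
\]
The law of $(\bX-\tau\one,Y-\tau)$ converges in total variation to the standard normal law, under which $W$ has distribution function $T_{n-1}$. The claim follows.
\end{proof}

At the nominal level $10^{-6}$, this limit is about $70$ times the nominal value for $n=3$, $3.4$ times for $n=10$, and $1.4$ times for $n=35$, the sample size in the application of \cite{achire}. The effect therefore matters most for short samples and very small levels. It does not conflict with the simulations in \cite{achire}, which concern point estimates and $95\%$ intervals for the parameters.

\section{Conclusions}

At a fixed sample size, the calibration factor of the Jeffreys prior has order $\varepsilon^{-1/n}$. A change of prior reduces it to $\{\log(1/\varepsilon)\}^{1/2+o(1)}$, and no fixed prior achieves a smaller exponent. Among scale-invariant priors tuned to $\varepsilon$, the best factor is determined up to constants. The classical threshold (\ref{qstar}) has a bounded factor and never exceeds the nominal outage.

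We have not tracked the dependence of the constants on $n$, so the results do not describe the regime in which $n$ grows with $1/\varepsilon$. The lower bound concerns calibration over a range of levels, not at one prescribed level. Its constant is shown to be uniform only over scale-invariant priors, and we leave open whether priors that are both non-invariant and tuned to $\varepsilon$ can do better.

\appendix

\section{Preliminary estimates}

Let $I_0^*(z)=e^{-z}I_0(z)$, so that
\begin{equation}\label{form}
f(x;\eta,\alpha)=\frac x{\alpha^2}\,I_0^*\Big(\frac{\eta x}{\alpha^2}\Big)e^{-(x-\eta)^2/(2\alpha^2)} .
\end{equation}
We use two standard facts \cite[Chapter 9]{as}. First, $I_0^*$ decreases from $I_0^*(0)=1$ and $I_0^*(z)\sim(2\pi z)^{-1/2}$ as $z\to\infty$. Thus $I_0^*(z)\asymp(1+z)^{-1/2}$. Second, $I_0(z)=\prod_k(1+z^2/j_k^2)$, where the $j_k$ are the positive zeros of $J_0$. Thus $\psi(z)=\log I_0(\sqrt z)$ is concave on $[0,\infty)$.

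Treating $x\le2\eta$ and $x>2\eta$ separately gives $x(1+\eta x)^{-1/2}\le\sqrt2+2|x-\eta|$. After rescaling, this yields
\begin{equation}\label{gauss}
f(x;\eta,\alpha)\lesssim\alpha^{-1}e^{-(x-\eta)^2/(4\alpha^2)}\qquad\text{for all }x,\eta,\alpha .
\end{equation}

For $m\in\{n,n+1\}$ and a unit vector $\bu\in(0,\infty)^m$, put $\sigma(\bu)=|\bu-\bar u\one|\le1$ and
\begin{align}
k_\tau(\bu)&=\int_0^\infty r^{2m-1}e^{-|r\bu-\tau\one|^2/2}\prod_{i=1}^mI_0^*(\tau ru_i)\,dr\notag\\
&=e^{-m\tau^2/2}\int_0^\infty r^{2m-1}e^{-r^2/2}\prod_{i=1}^mI_0(\tau ru_i)\,dr .\label{ker}
\end{align}
For a scale-invariant prior, the substitution $r=|\bz|/\alpha$ gives
\begin{equation}\label{marg}
d_m(\bz)=\frac{z_1\cdots z_m}{|\bz|^{2m}}\int k_\tau(\bz/|\bz|)\,\Gamma(d\tau).
\end{equation}
From now on $\lambda=1+\tau$.

\begin{lemma}\label{lemker}
For all $\tau\ge0$ and all such $\bu$, with $\sigma=\sigma(\bu)$,
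\[
\lambda^{m-1}e^{-m\lambda^2\sigma^2/2}\lesssim k_\tau(\bu)\lesssim\lambda^{m-1}e^{-m\lambda^2\sigma^2/8}.
\]
\end{lemma}
\begin{proof}
We have $|r\bu-\tau\one|^2=(r-r_0)^2+m\tau^2\sigma^2$, where $r_0=\tau\sum u_i\in[\tau,\sqrt m\,\tau]$. On $[r_0+1,r_0+2]$ we have $r\asymp\lambda$ and $I_0^*(\tau ru_i)\gtrsim1/\lambda$. This gives the lower bound.

Since $I_0^*\le1$, we always have $k_\tau\lesssim\lambda^{2m-1}e^{-m\tau^2\sigma^2/2}$. If $\tau\le1$ or $\sigma\ge1/(2m)$, this is $\lesssim\lambda^{m-1}e^{-m\tau^2\sigma^2/4}$. In the remaining case $\tau>1$ and $u_i\ge\bar u-\sigma\ge1/(2m)$ for all $i$. Then $I_0^*(\tau ru_i)\lesssim(\tau r)^{-1/2}$, so
\[
k_\tau\lesssim\tau^{-m/2}e^{-m\tau^2\sigma^2/2}\int_0^\infty r^{3m/2-1}e^{-(r-r_0)^2/2}\,dr\lesssim\lambda^{m-1}e^{-m\tau^2\sigma^2/2}.
\]
To finish, use $\tau^2\ge\lambda^2/2-1$ and $\sigma\le1$.
\end{proof}

For a sample $\bx$ and a new value $y$, define
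\[
\bw=\frac{\bx}{\bar x}-\one,\qquad s=\frac{|\bw|}{n},\qquad v=\min\Big(1,\frac y{\bar x}\Big),\qquad t=s+1-v .
\]
Then $0\le s<1$ and $s\le t<2$. If $y\le\bar x$ and $\bz=(\bx,y)$, then $|\bz-\bar z\one|^2=\bar x^2\{n^2s^2+\frac n{n+1}(1-v)^2\}$. Hence, in that case,
\begin{equation}\label{coords}
|\bx|\asymp|\bz|\asymp\bar x,\qquad\sigma(\bx/|\bx|)\asymp s,\qquad\sigma(\bz/|\bz|)\asymp t .
\end{equation}
We use the same letters for these quantities evaluated at $(\bX,Y)$.

\begin{lemma}\label{lemlaw}
The following hold uniformly in $\bth\in\mathcal A$.
\begin{itemize}
\item[i)] On $\{v<1\}$ the pair $(s,v)$ has a density $h_\tau$ with $h_\tau\lesssim vs^{n-2}\lambda^ne^{-c_1\lambda^2t^2}$. If $s\le1/(2n)$, also $h_\tau\gtrsim vs^{n-2}\lambda^ne^{-c_2\lambda^2t^2}$. Here $c_1,c_2>0$ depend only on $n$.
\item[ii)] For $v\le1/2$ we have $h_\tau\lesssim vs^{n-2}$.
\item[iii)] For $\xi>0$ we have $\Pr_{\bth}(v<1,\ s\le\xi t)\lesssim\xi^{n-1}$.
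\item[iv)] For $0<\xi\le1/(2n)$, the event
\[
H_\xi=\Big\{s\le\frac\xi\lambda,\ \ \frac1{4\lambda}\le1-v\le\frac1{2\lambda}\Big\}
\]
has probability $\gtrsim\xi^{n-1}$, and $t\asymp1/\lambda$ on it.
\end{itemize}
\end{lemma}
\begin{proof}
Take $\alpha=1$ and write $(\bx,y)=\bar x\bzeta$ with $\bzeta=(\one+\bw,v)$. The volume element is $\sqrt n\,\bar x^n\,d\bar x\,d\bw\,dv$, where $d\bw$ is Lebesgue measure on the hyperplane $\sum w_i=0$. Integrating out $\bar x$, we find that $(\bw,v)$ has density
\[
\sqrt n\,|\bzeta|^{-2n-2}\,v\prod_{i=1}^n(1+w_i)\;k_\tau(\bzeta/|\bzeta|)
\]
on $\{\min w_i>-1,\ 0<v<1\}$. Here $|\bzeta|\asymp1$ and $\prod(1+w_i)\le1$. The whole ball $|\bw|\le1/2$, which is the set $s\le1/(2n)$, satisfies $\min w_i>-1$, and the product is at least $2^{-n}$ on it. Item i) now follows from Lemma \ref{lemker}, (\ref{coords}) and polar coordinates for $\bw$.

Item ii) holds because $v\le1/2$ implies $t\ge1/2$. The probability in iii) is $\lesssim\int_0^\infty(\xi t)^{n-1}\lambda^ne^{-c_1\lambda^2t^2}dt\asymp\xi^{n-1}$. On $H_\xi$ we have $v\ge1/2$ and $1/4\le\lambda t\le1$. So $h_\tau\gtrsim s^{n-2}\lambda^n$ there, and integration gives iv).
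\end{proof}

\section{Proof of Theorem \ref{thclass}}

For the upper bound we show that each entry of the maximum in (\ref{qstar}) has outage at most $\gamma/2$. The comparison arguments are of the kind used by Barlow and Proschan \cite{barlow} and by Marshall, Olkin and Proschan \cite{mop}.

\medskip\noindent\textbf{First entry.} Since $\psi$ is concave, $Y^2$ has a log-concave density. Its survival function $S$ is therefore log-concave, with $S(0)=1$, and so $S(z+z')\le S(z)S(z')$. Integrating over $z'>0$ gives $EY^2-\int_0^zS\le S(z)EY^2$. Hence $\Pr(Y^2\le z)\le z/EY^2$. Put $z=\frac\gamma{2n}\sum X_i^2$ and take expectations. The outage is at most $\gamma/2$.

\medskip\noindent\textbf{Second entry.} Let $\Phi$ be the standard normal distribution function and $\mu$ the standard Gaussian measure on $\mathbb R^2$. Ehrhard's inequality \cite{ehrhard} states that, for convex sets $D_0,D_1$ and $0<p<1$,
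\[
\Phi^{-1}\{\mu(pD_0+(1-p)D_1)\}\ge p\,\Phi^{-1}\{\mu(D_0)\}+(1-p)\,\Phi^{-1}\{\mu(D_1)\}.
\]
Apply it to discs centred at $(-\tau,0)$. It shows that $\Phi^{-1}\circ F$ is concave on $(0,\infty)$, where $F$ is the Rician distribution function. Its inverse $\varphi$ is thus convex and strictly increasing. We may write $X_i=\varphi(Z_i)$ and $Y=\varphi(Z_0)$ with $Z_0,\dots,Z_n$ independent standard normal.

Suppose that $Y<X_{(1)}$ and $\bar X-Y\ge\nu_\gamma\hat s$. Order the sample increasingly, and let $\beta$ and $\chi$ be the positive vectors $(Z_i-Z_0)_i$ and $(X_i-Y)_i$, each normalised to have sum one. By convexity $\chi_i/\beta_i$ is nondecreasing in $i$. So there is $j$ such that $\chi_i\le\beta_i$ for $i<j$ and $\chi_i\ge\beta_i$ for $i\ge j$. Then
\[
\sum_i\chi_i^2-\sum_i\beta_i^2=\sum_i(\chi_i-\beta_i)(\chi_i+\beta_i-\chi_j-\beta_j)\ge0 .
\]
The ratio of standard deviation to mean is therefore no larger for $\beta$ than for $\chi$. It follows that $\bar Z-Z_0\ge\nu_\gamma\hat s_Z$, where $\bar Z$ and $\hat s_Z$ are computed from $Z_1,\dots,Z_n$. This event has probability $\gamma/2$, and ties have probability zero.

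\medskip\noindent\textbf{Lower bound.} We have $x_{(1)}\ge\bar x(1-ns)$ and $\hat s\le ns\bar x$. Hence $q^*_\gamma\ge\bar x\{1-n(1+\nu_\gamma)s\}$. With $\xi=1/\{4n(1+\nu_\gamma)\}$, the event $H_\xi$ implies $Y\le q^*_\gamma$. The Student tail gives $1+\nu_\gamma\lesssim\gamma^{-1/(n-1)}$, so $\Pr_{\bth}(H_\xi)\gtrsim\gamma$ by Lemma \ref{lemlaw} iv). \qed

\section{Proof of Theorem \ref{thlow}}

Let $Q=[2,4]^n$. The next lemma contains the only property of posterior prediction that the proof of (\ref{main}) uses.

\begin{lemma}\label{lemquad}
Suppose that $\pi$ has a proper posterior. There are finite constants $C_\pi\ge1$ and $K\ge1$, depending on $n$ and $\pi$, such that for almost every $\bx\in Q$ and all $0<y\le1$,
\[
d_{n+1}(\bx,y)\le C_\pi y,\qquad G(y|\bx)\le Ky^2G(1|\bx).
\]
If $\pi$ is scale invariant, we can take $K=2$.
\end{lemma}
\begin{proof}
Let $\Delta(\eta)=n\operatorname{dist}(\eta,[2,4])^2+\operatorname{dist}(\eta,[0,1])^2$, which is at least $1/2$. The set $\{d_n<\infty\}$ is dense. Choose a finite subset $\mathcal Z$ of it that contains a point of $(4,5)^n$ and, for each $\eta\in[0,5]$, a point within distance $1/2$ of $\eta\one$. Then for every $\eta\ge0$ some $\bz\in\mathcal Z$ satisfies $|\bz-\eta\one|^2\le\Delta(\eta)-1/4$. For $\eta>5$ this is the point of $(4,5)^n$.

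For this $\bz$, the form (\ref{form}) and $I_0^*(z)\asymp(1+z)^{-1/2}$ give
\begin{align*}
f(y;\bth)\prod_{i=1}^nf(x_i;\bth)&\le\frac{4^ny}{\alpha^{2n+2}}\,e^{-\Delta(\eta)/(2\alpha^2)}\prod_{i=1}^nI_0^*\Big(\frac{\eta x_i}{\alpha^2}\Big)\\
&\le C_{\mathcal Z}\,y\,\alpha^{-2}e^{-1/(8\alpha^2)}\prod_{i=1}^nf(z_i;\bth).
\end{align*}
The factor $\alpha^{-2}e^{-1/(8\alpha^2)}$ is bounded. Summing over $\mathcal Z$ and integrating against $\pi$ proves the first inequality. Restricting $\pi$ to a compact set of positive measure shows that $\int_0^1d_{n+1}(\bx,y)\,dy$ is bounded below on $Q$ by a positive constant. The second inequality follows, because $d_n(\bx)$ cancels in $G(y|\bx)/G(1|\bx)$.

Now let $\pi$ be scale invariant and put $\bu=(\bx,y)/|(\bx,y)|$. For $i\le n$ and $y\le1$ we have $u_i\ge u_{n+1}$, and $u_i$ decreases in $y$. Since $\sum u_i^2=1$ and $\psi$ is concave, for every $c\ge0$,
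\[
\frac d{dy}\sum_{i=1}^{n+1}\psi(cu_i^2)=c\sum_{i=1}^n\{\psi'(cu_i^2)-\psi'(cu_{n+1}^2)\}\frac{d(u_i^2)}{dy}\ge0 .
\]
By (\ref{ker}) and (\ref{marg}), the function $(|\bx|^2+y^2)^{n+1}d_{n+1}(\bx,y)/y$ is nondecreasing on $(0,1]$. As $|\bx|^2\ge4n$ and $(1+\frac1{4n})^{n+1}<2$, we get
\[
d_{n+1}(\bx,yy')\le2y\,d_{n+1}(\bx,y')\qquad\text{for }y,y'\in(0,1].
\]
Multiplying by $y$ and integrating over $y'$ gives $G(y|\bx)\le2y^2G(1|\bx)$.
\end{proof}

\noindent\textbf{Proof of items i) and ii).} Write $U=U_\pi(\varepsilon)$ and $V=V_\pi(\varepsilon)$. Since $\log\ell\ge1$, we may assume that $UV\le\ell$. Let
\[
Q_\gamma=\{\bx\in Q:\ G(1|\bx)\le\gamma\},
\]
and let $|Q_\gamma|$ be its Lebesgue measure. We first bound $|Q_\gamma|$ from below by using a small noise level.

Let $\eta\in[5/2,7/2]$ and $\alpha\le1$. Since $I_0^*$ is decreasing, (\ref{form}) gives
\[
\frac{f(z;\eta,\alpha)}{f(z;\eta,1)}\le\alpha^{-2}\exp\{-(\alpha^{-2}-1)(z-\eta)^2/2\}.
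\]
Outside $[2,4]^{n+1}$ some coordinate of $(\bx,y)$ is at distance at least $1/2$ from $\eta$. There the ratio of the joint densities is at most $\delta=\alpha^{-2n-2}e^{-(\alpha^{-2}-1)/8}$. Choose $\alpha^{-2}=C_n\log\ell$, with $C_n\ge1$ so large that $\delta\le1/(2\ell)$ for all $\ell\ge e$. Inside $[2,4]^{n+1}$, the inequality $G(y|\bx)\le\gamma$ implies $\bx\in Q_\gamma$. Thus, for $\varepsilon\le\gamma\le1/2$,
\[
\frac\gamma V\le P_\pi(\gamma;\eta,\alpha)\le{\Pr}_{\eta,\alpha}(\bX\in Q_\gamma)+\delta P_\pi(\gamma;\eta,1).
\]
The last term is at most $U\gamma/(2\ell)\le\gamma/(2V)$. By (\ref{gauss}), $\int\prod_if(x_i;\eta,\alpha)\,d\eta\lesssim\alpha^{-(n-1)}$ for every $\bx$. Integrating over $\eta\in[5/2,7/2]$, we obtain
\begin{equation}\label{vol}
|Q_\gamma|\gtrsim\frac{\alpha^{n-1}\gamma}{V}\qquad\text{for }\varepsilon\le\gamma\le1/2 .
\end{equation}

Next we bound the outage at level $\varepsilon$ and $\bth=(3,1)$. Under this parameter the density of $(\bX,Y)$ is $\gtrsim y$ on $Q\times(0,1]$. By Lemma \ref{lemquad}, an outage occurs whenever $\bx\in Q$ and $y^2\le K^{-1}\min\{1,\varepsilon/G(1|\bx)\}$. Using the identity $\min(1,\varepsilon/p)=\int_\varepsilon^\infty1\{p\le\gamma\}\,\varepsilon\gamma^{-2}d\gamma$ and then (\ref{vol}),
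\[
\varepsilon U\gtrsim\frac1K\int_Q\min\Big\{1,\frac\varepsilon{G(1|\bx)}\Big\}d\bx
\ge\frac\varepsilon K\int_\varepsilon^{1/2}\frac{|Q_\gamma|}{\gamma^2}\,d\gamma
\gtrsim\frac{\varepsilon\,\alpha^{n-1}}{KV}\log\frac1{2\varepsilon}.
\]
Hence $UV\gtrsim K^{-1}\ell(\log\ell)^{-(n-1)/2}$. The prior enters only through $K$, and $K=2$ for scale-invariant priors.

\medskip\noindent\textbf{Proof of item iii).} After subdividing $[\eta_1,\eta_2]$ and changing the unit of measurement, we may assume that $[5/2,7/2]\times(0,\alpha_1]$ has infinite prior mass for some $\alpha_1<\infty$. On this set $\Pr_{\bth}(\bX\in Q)$ is bounded away from zero, because $|X-\eta|\le\alpha|(N_1,N_2)|$. By Tonelli's theorem, $\int_Qd_n(\bx)\,d\bx=\infty$.

Lemma \ref{lemquad} gives $G(y|\bx)\le C_\pi y^2/d_n(\bx)$ on $Q\times(0,1]$. For any fixed $\bth$, the density of $(\bX,Y)$ on this set is at least a positive multiple of $y$. So there is $c(\bth,\pi)>0$ with
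\[
\frac{P_\pi(\gamma;\bth)}\gamma\ge c(\bth,\pi)\int_Q\min\{1/\gamma,\ d_n(\bx)\}\,d\bx .
\]
The right side tends to infinity as $\gamma\to0$, by monotone convergence. \qed

\section{Proofs of Theorem \ref{thtail} and Proposition \ref{propk}}

We treat the two families together. For $0<\sigma\le2$ define
\[
\Lambda_m(\sigma)=
\begin{cases}
\sigma^{-(m-1+a)}\log^{-b}(e/\sigma)&\text{for the priors of Theorem \ref{thtail}},\\
1+\kappa\sigma^{-(m-1)}&\text{for }\pi_\kappa,
\end{cases}
\]
and write $\Lambda=\Lambda_n$. In the first case constants may depend on $g$. In the second they do not depend on $\kappa$. In both, $\Lambda_m\asymp1$ on $[1/4,2]$, and $\Lambda_m(\sigma)\asymp\Lambda_m(\sigma')$ when $\sigma\asymp\sigma'$.

\begin{lemma}\label{lempred}
For either family, every nonconstant $\bx$ has $d_n(\bx)<\infty$, and for all $y>0$,
\begin{equation}\label{pred}
G(y|\bx)\asymp v^2\,\frac{\Lambda(t)}{\Lambda(s)} .
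\end{equation}
\end{lemma}
\begin{proof}
For each fixed $c>0$ we claim that
\[
\int_0^\infty\lambda^{m-1}e^{-c\lambda^2\sigma^2}g(\tau)\,d\tau\asymp\Lambda_m(\sigma),\qquad0<\sigma\le1 .
\]
Consider the first family. Both sides have order one when $\sigma$ is bounded away from zero. For small $\sigma$, the range $\tau\le1/\sigma$ contributes $\asymp\Lambda_m(\sigma)$, because $m-1+a>0$. The remaining range contributes $\lesssim\Lambda_m(\sigma)$, because there $(\log\tau)^{-b}\le\log^{-b}(1/\sigma)$. For $\pi_\kappa$ we have $g(\tau)=1\{\tau\le1\}+\kappa\tau^{-1}1\{\tau>1\}$. The first summand contributes $\asymp1$, and the second contributes $\asymp\kappa\sigma^{-(m-1)}$ by the case $a=b=0$. This proves the claim.

Put $\omega=\bar x^{-2n}\prod x_i$. By (\ref{marg}), Lemma \ref{lemker} and (\ref{coords}), for $y\le\bar x$,
\[
d_n(\bx)\asymp\omega\,\Lambda_n(s),\qquad d_{n+1}(\bx,y)\asymp\omega\,\bar x^{-1}v\,\Lambda_{n+1}(t).
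\]
Thus $d_n(\bx)<\infty$ when $s>0$, and
\[
\Lambda(s)\,G(y|\bx)\asymp\int_0^vv'\,\Lambda_{n+1}(s+1-v')\,dv' .
\]
If $t\ge1/4$, the integral is $\asymp v^2\asymp v^2\Lambda(t)$. If $t<1/4$, then $v>3/4$ and $s+1/2\ge2t$. Splitting at $v'=1/2$ shows that the integral is
\[
\asymp1+\int_t^{s+1/2}\Lambda_{n+1}(t')\,dt'\asymp\Lambda(t)\asymp v^2\Lambda(t).
\]
This proves (\ref{pred}) for $y\le\bar x$. In particular $G(\bar x|\bx)\asymp1$, which gives (\ref{pred}) for $y>\bar x$, where $v=1$ and $t=s$.
\end{proof}

The claimed upper bounds are trivial when $\gamma$ is bounded away from zero. For small $\gamma$, (\ref{pred}) shows that an outage forces $v<1$. If moreover $v\le1/2$, then $\Lambda(t)\asymp1$, and an outage forces $v^2\lesssim\gamma\Lambda(s)$. By Lemma \ref{lemlaw} ii), for a suitable constant $C$,
\begin{equation}\label{split}
P_\pi(\gamma;\bth)\lesssim{\Pr}_{\bth}\{v<1,\ \Lambda(t)\le C\gamma\Lambda(s)\}+\int_0^1s^{n-2}\min\{1,\gamma\Lambda(s)\}\,ds .
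\end{equation}

\medskip\noindent\textbf{Proof of Theorem \ref{thtail}.} Let $p=n-1+a\ge1$. Since $s\le t$, we have $\Lambda(t)/\Lambda(s)\ge(s/t)^p$. By Lemma \ref{lemlaw} iii), the first term of (\ref{split}) is $\lesssim\gamma^{(n-1)/p}$. Splitting at $s=\gamma^{1/p}$, the second term is at most
\[
\gamma^{(n-1)/p}+\gamma\int_{\gamma^{1/p}}^1s^{-1-a}\log^{-b}(e/s)\,ds .
\]
This is $\lesssim\gamma^{(n-1)/p}$ in case i) and $\lesssim\gamma\log^{1-b}(1/\gamma)$ in case ii).

For the lower bounds, note that on $H_\xi$ we have $t\asymp1/\lambda$ and $\lambda s\le\xi$. Therefore
\[
G\lesssim(\lambda s)^p\Big\{\frac{\log(e/s)}{\log(e\lambda)}\Big\}^b\le(\lambda s)^p\log^b\frac e{\lambda s}\le\xi^p\log^b\frac e\xi ,
\]
where the last step uses $b<1\le p$. Take $\xi=c\{\gamma\log^{-b}(1/\gamma)\}^{1/p}$ with $c$ a small constant. Then $\xi\le1/(2n)$ and $G\le\gamma$ on $H_\xi$, for all $\gamma\le1/2$. Lemma \ref{lemlaw} iv) gives
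\[
P_\pi(\gamma;\bth)\gtrsim\{\gamma\log^{-b}(1/\gamma)\}^{(n-1)/p},
\]
which is the stated bound in both cases. \qed

\medskip\noindent\textbf{Proof of Proposition \ref{propk}.} If $C\gamma\le1$, the inequality $1+\kappa t^{1-n}\le C\gamma(1+\kappa s^{1-n})$ implies $s^{n-1}\le C\gamma t^{n-1}$. By Lemma \ref{lemlaw} iii), the first term of (\ref{split}) is $\lesssim\gamma$. With $r=s^{n-1}$, the second term is at most
\[
\gamma+\int_0^1\min(1,\gamma\kappa/r)\,dr=\gamma+\gamma\kappa\log\frac e{\gamma\kappa}\le\gamma\{2+\kappa\log(1/\gamma)\}.
\]
This proves the upper bound.

For the lower bound we use two events. Put $\mu=\min(1,\kappa\lambda^{n-1})$. On $H_\xi$,
\[
G\lesssim\frac{1+\kappa\lambda^{n-1}}{\kappa(\lambda/\xi)^{n-1}}\le\frac{2\xi^{n-1}}\mu .
\]
Taking $\xi^{n-1}=c\gamma\mu$ with $c$ small, Lemma \ref{lemlaw} iv) gives
\begin{equation}\label{lowa}
P_{\pi_\kappa}(\gamma;\bth)\gtrsim\gamma\min(1,\kappa\lambda^{n-1}).
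\end{equation}
Also $\Lambda(t)\le\Lambda(s)$, so $G\lesssim v^2$. For small $c$, an outage therefore occurs on $\{s\le1/(2n),\ v^2\le c\gamma\}$. Since $t<2$, Lemma \ref{lemlaw} i) gives
\begin{equation}\label{lowb}
P_{\pi_\kappa}(\gamma;\bth)\gtrsim\gamma\,e^{-4c_2\lambda^2}.
\end{equation}
If $8c_2\lambda^2\le\log(e/\kappa)$, the right side of (\ref{lowb}) is $\gtrsim\gamma\sqrt\kappa$. Otherwise the right side of (\ref{lowa}) is $\gtrsim\gamma\min[1,\kappa\{\log(e/\kappa)\}^{(n-1)/2}]$. Since $\kappa\{\log(e/\kappa)\}^{(n-1)/2}\lesssim\sqrt\kappa\le1$, the lower bound follows in both cases. \qed

\begin{thebibliography}{99}

\bibitem{as} M. Abramowitz and I.A. Stegun, \emph{Handbook of Mathematical Functions}, National Bureau of Standards, 1964.

\bibitem{achire} E. Achire, E. Ramos and P.L. Ramos, \emph{On the posterior property of the Rician distribution}, arXiv:2410.00142 (2024).

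\bibitem{angj} M. Angjelichinoski, K.F. Trillingsgaard and P. Popovski, \emph{A statistical learning approach to ultra-reliable low latency communication}, IEEE Trans. Commun. 67 (2019), pp. 5153--5166.

\bibitem{barlow} R.E. Barlow and F. Proschan, \emph{Tolerance and confidence limits for classes of distributions based on failure rate}, Ann. Math. Statist. 37 (1966), pp. 1593--1601.

\bibitem{datta} G.S. Datta, R. Mukerjee, M. Ghosh and T.J. Sweeting, \emph{Bayesian prediction with approximate frequentist validity}, Ann. Statist. 28 (2000), pp. 1414--1426.

\bibitem{ehrhard} A. Ehrhard, \emph{Sym\'etrisation dans l'espace de Gauss}, Math. Scand. 53 (1983), pp. 281--301.

\bibitem{fraser} D.A.S. Fraser, \emph{Is Bayes posterior just quick and dirty confidence?}, Statist. Sci. 26 (2011), pp. 299--316.

\bibitem{idier} J. Idier and G. Collewet, \emph{Properties of Fisher information for Rician distributions and consequences in MRI}, preprint (2014).

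\bibitem{jewson} S. Jewson, T. Sweeting and L. Jewson, \emph{Reducing reliability bias in assessments of extreme weather risk using calibrating priors}, Adv. Stat. Clim. Meteorol. Oceanogr. 11 (2025), pp. 1--22.

\bibitem{johnston} D.E. Johnston, \emph{Bayesian estimation of extreme quantiles and the exceedance distribution for Paretian tails}, arXiv:2505.04501 (2025).

\bibitem{lauwers} L. Lauwers, K. Barb\'e, W. Van Moer and R. Pintelon, \emph{Estimating the parameters of a Rice distribution: A Bayesian approach}, in IEEE Instrumentation and Measurement Technology Conference, 2009, pp. 114--117.

\bibitem{mop} A.W. Marshall, I. Olkin and F. Proschan, \emph{Monotonicity of ratios of means and other applications of majorization}, in Inequalities, O. Shisha, ed., Academic Press, 1967, pp. 177--190.

\bibitem{rice} S.O. Rice, \emph{Mathematical analysis of random noise}, Bell Syst. Tech. J. 24 (1945), pp. 46--156.

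\bibitem{severini} T.A. Severini, R. Mukerjee and M. Ghosh, \emph{On an exact probability matching property of right-invariant priors}, Biometrika 89 (2002), pp. 952--957.

\bibitem{sweeting} T.J. Sweeting, \emph{On predictive probability matching priors}, IMS Collections 3 (2008), pp. 46--59.

\end{thebibliography}

\end{document}
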